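\documentclass[final]{siamltex}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\tr}{\operatorname{trace}}
\newcommand{\Tin}{T^{\mathrm{in}}}
\newcommand{\Tout}{T^{\mathrm{out}}}

\begin{document}

\title{Exact and Stable Orientation Determination of Cryo-EM Images Using Iteratively Reweighted Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The orientations of cryo-electron microscopy images can be estimated from common-lines, most of which are misidentified when the images are noisy. Wang, Singer and Wen proposed an iteratively reweighted least squares (IRLS) procedure for this task and proved that its cluster points are stationary. In this paper we identify the limit and the rate of convergence. Suppose that there are $K$ uniformly oriented images, and that each common-line is correct with probability $p$ and random otherwise. If $p\geq C(\log K/K)^{1/4}$ and the regularization parameter is suitably chosen, then the whole sequence converges linearly, and the limit is the ground truth when the parameter is decreased to zero. For the original procedure, whose parameter is constant, the exponent $1/4$ is sharp: at lower detection rates it needs polynomially many iterations. We then show that weights derived from angular deviations give exact and stable recovery, at a linear rate, as soon as $p\geq C(\log K/K)^{1/2}$. This holds for arbitrary non-degenerate viewing directions and for essentially arbitrary false lines with random signs. This detection rate is optimal for IRLS up to the constant.
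\end{abstract}

\begin{AM}
92E10, 92C55, 90C22, 90C26, 60B20
\end{AM}

\section{Introduction}

Cryo-electron microscopy (cryo-EM) produces a large number of noisy two-dimensional projections of a molecule, taken at unknown orientations. These orientations have to be estimated before a three-dimensional model can be computed. By the Fourier projection-slice theorem, the transforms of two projections agree along a line through the origin, and three images in general position are oriented by their common-lines up to a global rotation and handedness \cite{VanHeel}. At realistic noise levels, however, only a small fraction $p$ of the common-lines among the $K$ images is detected correctly.

Singer and Shkolnisky \cite{SS} relaxed the least squares (LS) fit of all common-lines to an eigenvector problem and to a semidefinite program (SDP). They also introduced a model with uniformly distributed outliers, in which their random matrix analysis places the threshold of the eigenvector method at $p$ of order $K^{-1/2}$. The LS estimate is only approximate when outliers are present. Wang, Singer and Wen \cite{WSW} therefore minimized the sum of unsquared deviations (LUD). One of their algorithms is an iteratively reweighted least squares (IRLS) procedure that solves a weighted SDP in each iteration. Their main theorem \cite[Theorem 7.2]{WSW} states that the iterates are bounded and that all cluster points are stationary for a smoothed LUD cost. It does not give convergence of the sequence, a rate, or a relation to the true orientations, and conditions for exact and stable recovery are left open in \cite[Section 9]{WSW}. Pan et al.\ \cite{Pan} later combined reweighting with projected gradient steps. Zhang et al.\ \cite{Zhang} used Riemannian subgradient steps and bounded the number of iterations needed for approximate stationarity. We are not aware of an earlier proof that any of these iterations converges to the true orientations in the presence of outliers.

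More is known for rotation synchronization, where each measurement is a full relative rotation. Wang and Singer \cite{WS} proved that a convex LUD relaxation is exact when $p$ exceeds a constant. Liu, Li and So \cite{ReSync} proved linear convergence of a subgradient method to the ground truth for $p\geq C(\log K/K)^{1/7}$. They also showed that the LUD cost is sharp in a neighborhood of radius proportional to $p$, which their initial guess enters when $p\geq C(\log K/K)^{1/4}$. The same balance appears in Section \ref{sec:chordal}. Convergence of IRLS to the ground truth with a decreasing regularization parameter is known for sparse recovery \cite{DDFG}, robust regression \cite{PKV} and robust subspace recovery \cite{LLMZ}.

In this paper we strengthen the theorem of \cite{WSW} in several steps. Write
\[
\sigma=\sqrt{\log K/K}.
\]
For arbitrary data, the weights and residuals of IRLS converge along the whole sequence (Theorem \ref{thm:general}). In the model of \cite{SS} with $p\geq C\sqrt{\sigma}$, and for a regularization parameter $\epsilon$ between $C\sigma/p$ and $cp$, the iterates themselves converge linearly. In the limit, the error of every orientation is $O(\epsilon\sigma/p)$, and it vanishes if $\epsilon$ is decreased to zero (Theorem \ref{thm:chordal}). When $p$ is polynomially smaller than $K^{-1/4}$, the procedure of \cite{WSW} is provably slow (Theorem \ref{thm:slow}).

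Our strongest result removes this barrier. We measure the deviation between two unit vectors by their angle instead of their chord, as is done in rotation averaging \cite{HAT}. The resulting weight of a common-line does not change when one of its two directions is reversed. An outlier with a random sign therefore contributes zero on average to the next subproblem, at any fixed estimate. With these weights, IRLS converges linearly to the true orientations for $p\geq C\sigma$, and it is stable under perturbations of the correct lines (Theorem \ref{thm:angular}). Neither the orientations nor the outliers need to be uniformly distributed, and the algorithm does not need to know $p$. For $p\leq c\sigma$, the fixed points of both procedures stay away from the truth as $\epsilon\to0$ (Theorem \ref{thm:fail}). Table \ref{tab:summary} compares the two procedures.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
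\hline
$p=K^{-\beta}$ & IRLS of \cite{WSW}, best constant $\epsilon\leq1$ & IRLS with angular weights\\
\hline
$0\leq\beta<1/4$ & $O(\log K)$ & $O(\log K)$\\
\hline
$1/4<\beta<1/2$ & at least $K^{2\beta-1/2-o(1)}$ & $O(\log K)$\\
\hline
\end{tabular}
\caption{\label{tab:summary}The number of iterations needed to bring the error of every orientation below $\sigma$ in the model of \cite{SS}.}
\end{table}

The proofs use dual certificates as in \cite{BBS}, and the leave-one-out technique of \cite{ZB,MWCC}. The weights depend on the outliers and each step is defined only implicitly, so we carry the leave-one-out estimates through a step by a continuation argument.

Section \ref{sec:model} describes the models for the detected common-lines. Section \ref{sec:IRLS} recalls the IRLS procedure and treats arbitrary data. Section \ref{sec:SDR} studies a single weighted SDP near the true orientations. The angular weights are analyzed in Section \ref{sec:angular}, and the original weights in Section \ref{sec:chordal}. The lower bounds are proved in Section \ref{sec:lower}, and Section \ref{sec:discussion} discusses what remains open.

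\section{Models for the detection of common-lines}
\label{sec:model}

Let $R_1,\ldots,R_K\in\mathbf{SO}(3)$ be the true orientations. Let $U_i$ be the $2\times3$ matrix whose rows are the first two columns of $R_i$. The third column $n_i$ is the viewing direction. Stacking the $U_i$ gives a $2K\times3$ matrix $U$, and the true Gram matrix $G^*=UU^T$ belongs to
\[
\mathcal{G}=\{G\in\mathbb{R}^{2K\times2K}:\ G\succcurlyeq0,\ G_{ii}=I_2\text{ for }i=1,\ldots,K\}.
\]
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The error of $G\in\mathcal{G}$ is measured on the worst image:
\[
d(G)=\inf_{G=YY^T}\ \max_i\|Y_i-U_i\|\leq2,
\]
where $Y$ has at least three columns and $U$ is padded with zero columns.

The detected common-line of images $i$ and $j$ is a pair of unit column vectors $c_{ij},c_{ji}\in\mathbb{R}^2$. For $G=YY^T\in\mathcal{G}$ we define
\[
t_{ij}(G)=c_{ij}^TG_{ij}c_{ji},\qquad r_{ij}(G)=\sqrt{2-2t_{ij}(G)}=|Y_i^Tc_{ij}-Y_j^Tc_{ji}|.
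\]
By the triangle inequality,
\begin{equation}
\|G_{ij}-G^*_{ij}\|,\ \ |t_{ij}(G)-t_{ij}(G^*)|,\ \ |r_{ij}(G)-r_{ij}(G^*)|\ \leq\ 2d(G).\label{eq:dist}
\end{equation}
The true common-line is spanned by a unit vector $v_{ij}=v_{ji}$ orthogonal to $n_i$ and $n_j$. A pair of unit vectors $(a_{ij},a_{ji})$ is called $\eta$-correct if $U_i^Ta_{ij}$ and $U_j^Ta_{ji}$ are both within distance $\eta$ of $v_{ij}$. The parameter $\eta\geq0$ accounts for discretization and other small errors.

\subsection{The sign-symmetric model}
The orientations are arbitrary, subject to
\begin{equation}
\sum_in_in_i^T\succcurlyeq\kappa KI_3\label{eq:kappa}
\end{equation}
for a constant $\kappa>0$. In other words, the viewing directions do not concentrate on a great circle. For each $i<j$, an $\eta$-correct pair $(a_{ij},a_{ji})$ and a false pair of unit vectors $(b_{ij},b_{ji})$ are fixed in advance. The false pair is arbitrary, except that
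\begin{equation}
|U_i^Tb_{ij}\times U_j^Tb_{ji}|\geq e^{-K}.\label{eq:false}
\end{equation}
Independently for all $i<j$,
\[
(c_{ij},c_{ji})=\begin{cases}
(a_{ij},a_{ji})&\text{with probability }p\quad\text{(an inlier)},\\
(b_{ij},\xi_{ij}b_{ji})&\text{with probability }1-p\quad\text{(an outlier)},
\end{cases}
\]
where the $\xi_{ij}=\xi_{ji}$ are independent fair signs. For $i\neq j$, we write $i\sim j$ for an inlier and $i\nsim j$ for an outlier.

\subsection{The uniform model}
Here the $R_i$ are independent and Haar distributed, the $\eta$-correct pairs are functions of the orientations, and all the $b_{ij}$ are independent and uniform on the unit circle. For $\eta=0$ this is the model of \cite{SS}. Conditions (\ref{eq:kappa}) with $\kappa=1/4$ and (\ref{eq:false}) fail only with exponentially small probability. After conditioning on the $R_i$ and the $b_{ij}$, every result for the sign-symmetric model therefore applies to the uniform model.

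Throughout, $K$ is sufficiently large, and ``with high probability'' means with probability $1-O(K^{-5})$. All constants are positive and depend only on $\kappa$. The constants $C$ and $c$ may change from line to line. When a named constant is chosen in a proof, the preceding unnamed constants of that proof do not depend on it. The constant $C_0$ is chosen last, and large enough for all statements.

\section{The Iteratively Reweighted Least Squares (IRLS) Procedure}
\label{sec:IRLS}

The semidefinite relaxation of the LS problem with weights $w_{ij}=w_{ji}$ is
\begin{equation}
\max_{G\in\mathcal{G}}\ \sum_{i<j}w_{ij}t_{ij}(G).\label{eq:sdp}
\end{equation}
We call it \emph{tight} if it has a unique solution and that solution has rank $3$. Factoring such a solution gives orientations that are unique up to a global rotation and handedness. Algorithm \ref{alg:IRLS} computes the weights from one of the two residuals
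\begin{equation}
\rho_{ij}(G)=r_{ij}(G)\quad\text{(chordal)},\qquad\rho_{ij}(G)=\sqrt{1-t_{ij}(G)^2}\quad\text{(angular)}.\label{eq:rho}
\end{equation}

\begin{algorithm}
\caption{\label{alg:IRLS}({\bf IRLS with chordal or angular weights})}
\begin{algorithmic}
\Require the common-lines, one of the residuals (\ref{eq:rho}), and parameters $\epsilon_1,\epsilon_2,\ldots>0$
\State let $G^1$ solve (\ref{eq:sdp}) with $w_{ij}=1$;
\For{$k=1,2,\ldots$}
\State $w_{ij}^k=\epsilon_k/\sqrt{\rho_{ij}(G^k)^2+\epsilon_k^2}$;
\State let $G^{k+1}$ solve (\ref{eq:sdp}) with the weights $w^k_{ij}$;
\EndFor
\end{algorithmic}
\end{algorithm}

The common factor $\epsilon_k$ in the weights does not affect the solution. Thus, with chordal weights and a constant $\epsilon_k=\epsilon$, this is the procedure of \cite{WSW} for the cost
\[
F(G,\epsilon)=\sum_{i<j}\sqrt{r_{ij}(G)^2+\epsilon^2}.
\]
That procedure optionally adds the spectral norm constraint $\|G\|\leq\alpha K$ to (\ref{eq:sdp}); we omit the constraint unless it is mentioned. The angular weights arise in the same way by linearizing $\sum_{i<j}\arccos\big(t_{ij}(G)/\sqrt{1+\epsilon^2}\big)$, which is a smoothed sum of unsquared angles.

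We first record what holds without any model. The argument is a standard use of the Kurdyka--\L ojasiewicz inequality \cite{ABS,BP}. Let $t(G)=(t_{ij}(G))_{i<j}$ and $t^k=t(G^k)$.

\begin{lemma}\label{lem:decrease}
For chordal weights and a constant $\epsilon$, with or without the spectral norm constraint,
\[
F(G^k,\epsilon)-F(G^{k+1},\epsilon)\geq\tfrac12(4+\epsilon^2)^{-3/2}|t^{k+1}-t^k|^2.
\]
\end{lemma}

\begin{proof}
We have $F(G,\epsilon)=\psi(t(G))$, where $\psi(t)=\sum_{i<j}(2-2t_{ij}+\epsilon^2)^{1/2}$. On the cube $|t_{ij}|\leq1$, the Hessian of $\psi$ is diagonal with entries between $-\epsilon^{-3}$ and $-(4+\epsilon^2)^{-3/2}$. Since $\nabla\psi(t^k)=-w^k/\epsilon$, the optimality of $G^{k+1}$ gives $\langle\nabla\psi(t^k),t^{k+1}-t^k\rangle\leq0$. The claim follows from Taylor's formula.
\end{proof}

\begin{theorem}\label{thm:general}
In the setting of Lemma \ref{lem:decrease}, and for arbitrary data, $\sum_k|t^{k+1}-t^k|<\infty$. In particular the residuals converge, the weights converge to a limit $w^\infty$, and all cluster points of $\{G^k\}$ solve the SDP with weights $w^\infty$. If that SDP has a unique solution, then $\{G^k\}$ converges.
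\end{theorem}

\begin{proof}
We use the following case of \cite[Theorem 2.9]{ABS}. Let $h$ be a semialgebraic function that is continuous on a compact set and equal to $+\infty$ outside it. Suppose that a sequence in this set satisfies
\[
h(t^k)-h(t^{k+1})\geq a|t^{k+1}-t^k|^2,\qquad\operatorname{dist}(0,\partial h(t^{k+1}))\leq b|t^{k+1}-t^k|
\]
for some $a,b>0$. Then the sequence has finite length.

The image $\mathcal{T}$ of the feasible set under $t$ is compact, convex and semialgebraic. Let $h=\psi$ on $\mathcal{T}$. The first condition is Lemma \ref{lem:decrease}. By optimality, $-\nabla\psi(t^k)$ lies in the normal cone of $\mathcal{T}$ at $t^{k+1}$. Hence $\nabla\psi(t^{k+1})-\nabla\psi(t^k)\in\partial h(t^{k+1})$, and the second condition holds with $b=\epsilon^{-3}$. The remaining claims follow by passing to the limit in (\ref{eq:sdp}) and using compactness.
\end{proof}

The uniqueness assumption cannot be dropped. For two images, the subproblems do not determine the angle between the two planes, so the iterates may oscillate.

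\section{Semidefinite Relaxation (SDR) for Weighted LS near the True Orientations}
\label{sec:SDR}

In this section and the next we study a single step with parameter $\epsilon$, under the assumptions
\begin{equation}
p\geq C_0\sigma,\qquad C_0\eta\leq\epsilon\leq1.\label{eq:standing}
\end{equation}
The LS step is included as the case $w_{ij}\equiv1$, $\epsilon=1$.

\subsection{Local coordinates}
For $z=(z_1,\ldots,z_K)\in(\mathbb{R}^3)^K$, let $\|z\|_\infty=\max_i|z_i|$ and $\|z\|_2^2=\sum_i|z_i|^2$. Let $Q(z_i)$ be the rotation by the angle $|z_i|$ about $z_i$, and put
\[
X_i(z)=U_iQ(z_i)^T,\qquad G(z)=X(z)X(z)^T,\qquad u_{ij}(z)=X_i(z)^Tc_{ij}.
\]
The map $Q$ is $1$-Lipschitz, so $d(G(z))\leq\|z\|_\infty$. We remove the global rotation by working in $V=\{z:\sum_iz_i=0\}$.

Suppose that the current iterate is $G(\omega)$. Its weights are $w_{ij}(\omega)=\phi(y_{ij}(\omega)/\epsilon)$, where $\phi(y)=(1+|y|^2)^{-1/2}$. Here $y_{ij}=u_{ij}-u_{ji}$ for chordal weights and $y_{ij}=u_{ij}\times u_{ji}$ for angular weights. We look for the next iterate in the form $G(z)$. Write $x=(z,\omega)$, $x_i=(z_i,\omega_i)$ and $\|x\|_q=\|z\|_q+\|\omega\|_q$, and define
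\[
f_{ij}(x)=w_{ij}(\omega)\,u_{ij}(z)\times u_{ji}(z),\qquad T_i(x)=\sum_{j\neq i}f_{ij}(x).
\]
The equation $T(x)=0$ is the first order condition for the weighted LS problem over rotations. We split $T=\Tin+\Tout$ into the sums over inliers and outliers. Both parts take values in $V$, because $f_{ji}=-f_{ij}$.

Let $\mathcal{C}=\{x:\|z\|_\infty,\|\omega\|_\infty\leq\epsilon\}$. On this set $|u_{ij}(z)\times u_{ji}(z)|\leq|y_{ij}(\omega)|+4\epsilon$. Also $|y_{ij}(\omega)-y_{ij}(0)|\leq2\epsilon$, which implies $w_{ij}(\omega)\leq3w_{ij}(0)$. The first two derivatives of $\phi$ are bounded by $C\phi^2$, so $\|D^lw_{ij}\|\leq C\epsilon^{-l}w_{ij}^2$ for $l=1,2$. By the product rule, for every pair and every $x\in\mathcal{C}$,
\begin{equation}
|f_{ij}|\leq5\epsilon,\qquad\|Df_{ij}\|\leq Cw_{ij}(0),\qquad\|D^2f_{ij}\|+\|Dw_{ij}\|\leq C/\epsilon.\label{eq:derivatives}
\end{equation}
These bounds are immediate for the LS step.

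\subsection{The inliers and the dual certificate}
Define symmetric matrices $L$ and $H$, acting on $y\in(\mathbb{R}^2)^K$ and $z\in(\mathbb{R}^3)^K$, by
\[
\langle y,Ly\rangle=\sum_{i<j,\ i\sim j}\langle U_i^Ty_i-U_j^Ty_j,v_{ij}\rangle^2,\qquad
\langle z,Hz\rangle=\sum_{i<j,\ i\sim j}|(z_i-z_j)\times v_{ij}|^2.
\]
Let $\lambda_4$ denote the fourth smallest eigenvalue. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:gap}
With high probability, each image belongs to at most $2pK$ inlier pairs, $\lambda_4(L)\geq\kappa pK/2$, and $H$ is invertible on $V$ with
\[
\|H^{-1}g\|_q\leq\frac{C}{pK}\|g\|_q\qquad\text{for }g\in V\text{ and }q=2,\infty.
\]
\end{lemma}

We assume these properties in the rest of Sections \ref{sec:SDR}--\ref{sec:chordal}. For $x\in V\times V$, let
\[
\Phi(x)=z+H^{-1}T(x),\qquad\Phi^{\mathrm{in}}(x)=z+H^{-1}\Tin(x).
\]
Let $N(x)$ be the $2K\times2K$ matrix with blocks $w_{ij}(\omega)c_{ij}c_{ji}^T$ for $i\nsim j$, and zero blocks otherwise.

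\begin{lemma}\label{lem:certificate}
There is a constant $\gamma\in(0,1)$ such that the following hold on $\mathcal{B}=\{x\in V\times V:\|z\|_\infty,\|\omega\|_\infty\leq\gamma\epsilon\}$.

{\rm(a)} The map $\Phi^{\mathrm{in}}$ is $\frac1{20}$-Lipschitz for both $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and $\|\Phi^{\mathrm{in}}(0)\|_\infty\leq C\eta$.

{\rm(b)} Suppose that $T(x)=0$, and that $\|N(x)\|$ and $\max_i\|(N(x)X(z))_i\|$ are at most $\gamma pK$. Then (\ref{eq:sdp}) with the weights $w_{ij}(\omega)$ is tight, and its solution is $G(z)$.
\end{lemma}

\begin{proof}
By (\ref{eq:standing}) we may assume $\eta\leq\gamma\epsilon$. For an inlier, the vectors $u_{ij}$ and $u_{ji}$, evaluated at $z$ or at $\omega$, are then within $2\gamma\epsilon$ of $v=v_{ij}$. Hence $w_{ij}=1+O(\gamma)$ and $\|D_\omega f_{ij}\|\leq C\gamma$.

(a) The derivative of $u_{ij}(z)$ in a direction $\zeta$ is $\zeta_i\times v+O(\gamma|\zeta_i|)$, and
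\[
(\zeta_i\times v)\times v+v\times(\zeta_j\times v)=-(I-vv^T)(\zeta_i-\zeta_j).
\]
Thus $f_{ij}(x)+(I-vv^T)(z_i-z_j)$, which depends only on $x_i$ and $x_j$, has a derivative of norm at most $C\gamma$. Summing over $j\sim i$, we see that the block row sums and block column sums of the Jacobian of $\Tin(x)+Hz$ are at most $C\gamma pK$ in norm. By Lemma \ref{lem:gap}, $\Phi^{\mathrm{in}}$ is $C\gamma$-Lipschitz in both norms, which suffices for small $\gamma$. The bound at $0$ follows from $|f_{ij}(0)|\leq2\eta$.

(b) Let $X=X(z)$, and let $M$ have blocks $w_{ij}c_{ij}c_{ji}^T$ for all $i\neq j$ and zero diagonal blocks. The objective of (\ref{eq:sdp}) is $\frac12\langle M,G\rangle$. The matrix
\[
P_i=X_i^T(MX)_i=\sum_{j\neq i}w_{ij}u_{ij}u_{ji}^T
\]
is symmetric, because $T_i(x)=0$. Transposing $X_i^TX_iP_i=P_i$ gives $P_iX_i^TX_i=P_i$. Therefore the symmetric matrix $\Lambda_i=X_iP_iX_i^T=(MX)_iX_i^T$ satisfies $\Lambda_iX_i=(MX)_i$. With $\Lambda=\operatorname{diag}(\Lambda_i)$, we obtain $(\Lambda-M)X=0$.

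An inlier contributes $w_{ij}c_{ij}(X_iu_{ji})^T$ to the $(i,i)$ block of $\Lambda-M$ and $-w_{ij}c_{ij}c_{ji}^T$ to the $(i,j)$ block. Up to $O(\gamma)$, these equal its contributions $U_ivv^TU_i^T$ and $-U_ivv^TU_j^T$ to $L$. The outliers contribute $\operatorname{diag}((NX)_iX_i^T)-N$. It follows that $\|\Lambda-M-L\|\leq C\gamma pK$, so $\lambda_4(\Lambda-M)>0$ for small $\gamma$.

If $\gamma<\kappa/2$, the vectors $Q(z_i)n_i$ span $\mathbb{R}^3$ by (\ref{eq:kappa}). The row spaces of the $X_i$ then include three distinct planes, and $X$ has rank $3$. Thus $\Lambda-M$ has three zero eigenvalues and at most three non-positive ones. It is therefore positive semidefinite, and its kernel is the column space of $X$. For $G\in\mathcal{G}$,
\[
\langle M,G\rangle=\tr(\Lambda)-\langle\Lambda-M,G\rangle,
\]
so the maximizers are the feasible matrices of the form $XBX^T$ with $B$ symmetric. Feasibility requires the quadratic form of $B-I_3$ to vanish on the row space of every $X_i$. A nonzero quadratic form cannot have three distinct linear factors, so $B=I_3$.
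\end{proof}

\subsection{Contraction when the outliers have small total weight}
We first bound the effect of the outliers at the truth, simultaneously for all $\epsilon$.

\begin{lemma}\label{lem:truth}
Consider angular weights in the sign-symmetric model, or chordal weights in the uniform model. With high probability, $\|\Tout(0)\|_\infty\leq C\epsilon\sigma K$ for all $\epsilon>0$.
\end{lemma}

\begin{proof}
Fix $i$. For $j\nsim i$, let $\rho_j=\rho_{ij}(G^*)$ and $e_j=u_{ij}(0)\times u_{ji}(0)/\rho_j$, so that $|e_j|\leq1$. Then
\[
\Tout_i(0)=\epsilon\sum_{j\nsim i}\frac{\rho_j}{\sqrt{\rho_j^2+\epsilon^2}}\,e_j.
\]
Condition on $R_i$, the set of outliers and the $\rho_j$. The $e_j$ are independent and have mean zero. In the first case this is due to the signs. In the second case, $u_{ji}(0)$ is uniform on the sphere and independent of $u_{ij}(0)$, so given $\rho_j$ it is uniform on a circle with axis $u_{ij}(0)$.

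Order the terms by decreasing $\rho_j$. By Hoeffding's inequality, all partial sums of the $e_j$ have norm at most $C\sigma K$, except with probability $K^{-10}$. For every $\epsilon$ the coefficients are non-increasing and lie in $[0,1]$. Summation by parts and a union bound over $i$ finish the proof.
\end{proof}

\begin{lemma}\label{lem:local}
There is a constant $c_1<1$ with the following property. Suppose that the conclusion of Lemma \ref{lem:truth} holds and that
\begin{equation}
\max_i\sum_{j\nsim i}w_{ij}(0)\leq c_1pK.\label{eq:light}
\end{equation}
Then, for every $\omega\in V$ with $\|\omega\|_\infty\leq\gamma\epsilon$, the SDP with the weights $w_{ij}(\omega)$ is tight. Its solution is $G(\Psi(\omega))$, where $\Psi(\omega)\in V$ and $\|\Psi(\omega)\|_\infty\leq\gamma\epsilon/2$. Moreover,
\[
\|\Psi(\omega)-\Psi(\omega')\|_\infty\leq\tfrac19\|\omega-\omega'\|_\infty,\qquad\|\Psi(0)\|_\infty\leq C(\epsilon\sigma/p+\eta).
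\]
\end{lemma}

\begin{proof}
By (\ref{eq:derivatives}) and (\ref{eq:light}), $H^{-1}\Tout$ is $Cc_1$-Lipschitz on $\mathcal{B}$ for $\|\cdot\|_\infty$. For small $c_1$, the map $\Phi$ is therefore $\frac1{10}$-Lipschitz. Lemmas \ref{lem:certificate}(a) and \ref{lem:truth} give
\[
\|\Phi(0)\|_\infty\leq C(\epsilon\sigma/p+\eta)\leq\gamma\epsilon/4,
\]
where the last inequality uses (\ref{eq:standing}). Hence $\|\Phi\|_\infty\leq\gamma\epsilon/2$ on $\mathcal{B}$, and $\Phi(\cdot,\omega)$ has a unique fixed point $\Psi(\omega)$ in the ball $\{z\in V:\|z\|_\infty\leq\gamma\epsilon\}$. The two estimates follow from the equation $\Psi(\omega)=\Phi(\Psi(\omega),\omega)$. At the fixed point $T=0$, and the norms of the blocks in each row of the symmetric matrix $N$ sum to at most $3c_1pK$. Lemma \ref{lem:certificate}(b) applies if $3c_1\leq\gamma$.
\end{proof}

\section{The IRLS Procedure with Angular Weights}
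\label{sec:angular}

When $p$ is close to $\sigma$, the outliers carry most of the weight in the first iterations, and (\ref{eq:light}) fails. Their contributions must instead be shown to cancel, although the weights were computed from the same data.

We work in the sign-symmetric model, with LS or angular weights, and condition on the set of inliers. Only the signs remain random. The functions $w_{ij}(\omega)$ do not depend on them. Consequently, for an outlier,
\[
f_{ij}(x)=\xi_{ij}\bar f_{ij}(x),\qquad N_{ij}(x)=\xi_{ij}\bar N_{ij}(x),
\]
with deterministic functions $\bar f_{ij}$ and $\bar N_{ij}$. We call a random vector \emph{$m$-free} if it is a function of the signs $\xi_{ij}$ with $m\notin\{i,j\}$.

\begin{lemma}\label{lem:cancel}
Fix $\epsilon$, and let $x^{(m)}$ be $m$-free for $m=1,\ldots,K$. With probability at least $1-K^{-10}$, every $x\in\mathcal{C}$ with $\max_m\|x-x^{(m)}\|_2\leq\epsilon$ satisfies
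\[
\epsilon^{-1}\|\Tout(x)\|_\infty+\|D\Tout(x)\|+\|N(x)\|+\max_i\|(N(x)X(z))_i\|\leq C\sigma K.
\]
\end{lemma}

\begin{proof}
By (\ref{eq:derivatives}), each scalar entry of $\bar f_{ij}/\epsilon$, $D\bar f_{ij}$, $\bar N_{ij}$ and $\bar N_{ij}X_j$ is a deterministic function $g_{ij}(x_i,x_j)$ that is bounded by $C$ and is $C/\epsilon$-Lipschitz on $\mathcal{C}$. Set $g_{ij}=0$ for inliers and for $i=j$. For each of these finitely many families we bound the row sums and the spectral norm of the $K\times K$ matrix $(\xi_{ij}g_{ij}(x_i,x_j))$. The row sums control $\Tout$, $NX$ and the diagonal blocks of $D\Tout$. The spectral norms control $N$ and the off-diagonal part of $D\Tout$.

Consider the sum in row $m$. Projecting each three-dimensional block of $x^{(m)}$ onto the ball of radius $\epsilon$, we may assume $x^{(m)}\in\mathcal{C}$. This keeps $x^{(m)}$ independent of the signs $\xi_{mj}$ and does not increase its distance to any point of $\mathcal{C}$. The possible values of $x_m$ have an $\epsilon/K$-net with $(CK)^6$ points. Hoeffding's inequality and a union bound give
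\[
\sup_{x_m}\Big|\sum_j\xi_{mj}g_{mj}(x_m,x_j^{(m)})\Big|\leq C\sqrt{K\log K},
\]
except with probability $K^{-12}$. Replacing $x_j^{(m)}$ by $x_j$ changes the sum by at most $C\epsilon^{-1}\sqrt K\,\|x-x^{(m)}\|_2\leq C\sqrt K$.

For the spectral norm, fix $x\in\mathcal{C}$ and unit vectors $a,b\in\mathbb{R}^K$. The sum $\sum_{i,j}\xi_{ij}g_{ij}a_ib_j$ is a combination of independent signs whose squared coefficients add up to at most $C$. It exceeds $s$ in absolute value with probability at most $2e^{-cs^2}$. Take an $\epsilon/K$-net of $\mathcal{C}$ for $\|\cdot\|_\infty$, and $\frac14$-nets for $a$ and $b$. There are at most $e^{CK\log K}$ triples, so a large multiple $s$ of $\sqrt{K\log K}$ bounds all these sums with probability at least $1-e^{-K}$. The spectral norm is then at most $2s$ on the net of $\mathcal{C}$. Moving $x$ to the nearest net point changes each entry by at most $C/K$, and hence the norm by at most $C$.
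\end{proof}

The next lemma shows that closeness to $m$-free vectors is preserved by a step of IRLS.

\begin{lemma}\label{lem:step}
There is a constant $C_1$ such that the following holds with $\delta=C_1(\epsilon\sigma/p+\eta)$. Given $m$-free vectors $\omega^{(m)}\in V$, there are $m$-free vectors $z^{(m)}\in V$ and an event of probability at least $1-K^{-9}$ with this property. For every $\omega\in V$ such that
\[
\|\omega\|_\infty\leq2\delta,\qquad\max_m\|\omega-\omega^{(m)}\|_2\leq2\delta,
\]
the SDP with the weights $w_{ij}(\omega)$ is tight, and its solution is $G(z)$ for some $z\in V$ with
\[
\|z\|_\infty\leq\delta,\qquad\max_m\|z-z^{(m)}\|_2\leq\delta.
\]
\end{lemma}

\begin{proof}
Define $\Phi^{(m)}$ in the same way as $\Phi$, but without the outlier pairs that contain $m$. Starting from $z^{0,m}=0$, let
\[
x^{s,m}=(z^{s,m},\omega^{(m)}),\qquad z^{s+1,m}=\frac{s+1}{K}\,\Phi^{(m)}(x^{s,m}),\qquad s=0,\ldots,K-1.
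\]
These vectors are $m$-free, and we take $z^{(m)}=z^{K,m}$. With probability at least $1-K^{-9}$, the bounds of Lemma \ref{lem:cancel} hold on all of the convex sets
\[
\mathcal{K}_s=\{x\in\mathcal{B}:\max_m\|x-x^{s,m}\|_2\leq\epsilon\},\qquad s=0,\ldots,K-1.
\]
We choose $C_1$ large, and then $C_0$ so large that $12C_1/C_0\leq\gamma$. In particular $6\delta\leq\gamma\epsilon$. For $x,x'\in\mathcal{K}_s$ we then have
\begin{align}
\|\Phi(x)\|_\infty&\leq\tfrac1{10}\|x\|_\infty+\delta/2,\label{eq:A}\\
\|\Phi(x)-\Phi(x')\|_2&\leq\tfrac1{10}\|x-x'\|_2,\label{eq:B}\\
\|\Phi(x)-\Phi^{(m)}(x)\|_2&\leq\delta/2.\label{eq:C}
\end{align}
Indeed, on $\mathcal{K}_s$ the map $H^{-1}\Tout$ is bounded by $C\epsilon\sigma/p$ in $\|\cdot\|_\infty$ and is $C\sigma/p$-Lipschitz for $\|\cdot\|_2$. With Lemma \ref{lem:certificate}(a), this gives (\ref{eq:A}) and (\ref{eq:B}). The $m$th block of $H(\Phi(x)-\Phi^{(m)}(x))$ is $\Tout_m(x)$, and its other blocks have norm at most $5\epsilon$. Its Euclidean norm is thus at most $C\epsilon\sigma K$, which gives (\ref{eq:C}).

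Now let $\omega$ be as in the statement. We construct $z^0,\ldots,z^K\in V$ such that
\begin{equation}
z^s=\frac sK\,\Phi(z^s,\omega),\qquad\|z^s\|_\infty\leq\delta,\qquad\max_m\|z^s-z^{s,m}\|_2\leq\delta.\label{eq:induction}
\end{equation}
Take $z^0=0$, and suppose that (\ref{eq:induction}) holds for some $s<K$. Each $x^{s,m}$ is within $3\delta$ of $(z^s,\omega)$ in $\|\cdot\|_2$. Hence $\|x^{s,m}\|_\infty\leq6\delta$ and $\|x^{s,m}-x^{s,l}\|_2\leq6\delta$ for all $l$, so $x^{s,m}\in\mathcal{K}_s$. Let $\mathcal{D}=\{z\in V:\|z-z^s\|_2\leq\delta\}$. For $z\in\mathcal{D}$, the point $x=(z,\omega)$ satisfies
\[
\|x\|_\infty\leq4\delta,\qquad\max_m\|x-x^{s,m}\|_2\leq4\delta,
\]
so it also lies in $\mathcal{K}_s$.

By (\ref{eq:B}), the map $z\mapsto\frac{s+1}K\Phi(z,\omega)$ is $\frac1{10}$-Lipschitz on $\mathcal{D}$. By (\ref{eq:A}) and (\ref{eq:induction}), it moves the center of $\mathcal{D}$ by $K^{-1}\|\Phi(z^s,\omega)\|_2\leq\delta/\sqrt K$. It therefore maps $\mathcal{D}$ into itself and has a fixed point $z^{s+1}$. For $x=(z^{s+1},\omega)$, inequality (\ref{eq:A}) gives $\|z^{s+1}\|_\infty\leq\frac4{10}\delta+\frac12\delta$, while (\ref{eq:B}) and (\ref{eq:C}) give
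\[
\|z^{s+1}-z^{s+1,m}\|_2\leq\|\Phi(x)-\Phi(x^{s,m})\|_2+\|\Phi(x^{s,m})-\Phi^{(m)}(x^{s,m})\|_2\leq\tfrac4{10}\delta+\tfrac12\delta.
\]
This completes the induction.

The point $(z^K,\omega)$ lies in $\mathcal{K}_{K-1}$ and satisfies $T(z^K,\omega)=0$. Since $C\sigma K\leq\gamma pK$ by (\ref{eq:standing}), Lemma \ref{lem:certificate}(b) applies with $z=z^K$.
\end{proof}

\begin{theorem}\label{thm:angular}
In the sign-symmetric model, let $p\geq C_0\sqrt{\log K/K}$, and run Algorithm \ref{alg:IRLS} with angular weights and $\epsilon_k=2^{-k}$. With high probability, for all $k\geq1$ with $2^{-k}\geq C_0\eta$, the SDP that defines $G^k$ is tight and
\[
d(G^k)\leq C\Big(2^{-k}\,\frac\sigma p+\eta\Big).
\]
In particular, if $\eta=0$, then $G^k$ converges linearly to $G^*$. If $0<\eta\leq1/(2C_0)$, then the error $O(\eta)$ is reached in $O(\log(1/\eta))$ iterations.
\end{theorem}

\begin{proof}
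Let $\delta_k=C_1(2^{-k}\sigma/p+\eta)$ for $k\geq0$, so that $\delta_{k-1}\leq2\delta_k$. We consider only indices with $2^{-k}\geq C_0\eta$. Apply Lemma \ref{lem:step} to the LS step, with $\omega=\omega^{(m)}=0$. Then apply it to the steps $k=1,\ldots,2K$, each time using the previous $z$ and $z^{(m)}$ as the new $\omega$ and $\omega^{(m)}$. Outside an event of probability $(2K+1)K^{-9}$, all these SDPs are tight, and $G^k=G(\omega^k)$ with $\omega^k\in V$ and
\[
\|\omega^k\|_\infty\leq\delta_{k-1}\leq2\delta_k\leq\gamma\epsilon_k\qquad\text{for }k\leq2K+1.
\]
For $k>2K$, assumption (\ref{eq:false}) shows that every outlier has $w_{ij}(0)\leq\epsilon_ke^K\leq(e/4)^K\leq c_1p$. Thus (\ref{eq:light}) holds, and Lemma \ref{lem:local} applies inductively on the single event of Lemma \ref{lem:truth}. It gives tightness, $\|\omega^{k+1}\|_\infty\leq\gamma\epsilon_{k+1}$, and
\begin{equation}
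\|\omega^{k+1}\|_\infty\leq\tfrac19\|\omega^k\|_\infty+C(\epsilon_k\sigma/p+\eta).\label{eq:recursion}
\end{equation}
Iterating (\ref{eq:recursion}) gives the stated bound for the remaining $k$.
\end{proof}

\section{The IRLS Procedure with Chordal Weights}
\label{sec:chordal}

The weights of \cite{WSW} depend on the signs, so Lemma \ref{lem:step} applies only to the LS step. In the uniform model, however, (\ref{eq:light}) holds once $\epsilon$ is a small multiple of $p$. The LS error is $O(\sigma/p)$, which is small enough when $p^2\geq C\sigma$.

\begin{theorem}\label{thm:chordal}
There is a constant $c_0$ such that the following holds with high probability in the uniform model with $p\geq(C_0/c_0)^{1/2}(\log K/K)^{1/4}$. Run Algorithm \ref{alg:IRLS} with chordal weights and any parameters satisfying
\[
C_0\sigma/p\leq\epsilon_1\leq c_0p,\qquad\max\{\epsilon_k/2,\,C_0\eta\}\leq\epsilon_{k+1}\leq\epsilon_k.
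\]
Then every SDP is tight, and for all $k\geq1$,
\begin{equation}
d(G^k)\leq C\Big((9^{-k}+\epsilon_k)\frac\sigma p+\eta\Big).\label{eq:chordal}
\end{equation}
If $\eta=0$ and $\epsilon_k\to0$, then $G^k\to G^*$. If $\epsilon_k=\epsilon$ for all $k\geq k_0$, then the whole sequence converges to a stationary point $G^\infty$ of $F(\cdot,\epsilon)$ on $\mathcal{G}$, and for $k\geq k_0$,
\[
\max_{i,j}\|G^k_{ij}-G^\infty_{ij}\|\leq4\epsilon\cdot9^{k_0-k},\qquad d(G^\infty)\leq C(\epsilon\sigma/p+\eta).
\]
\end{theorem}

\begin{proof}
Let $c_0=c_1/2$. If $u$ is a fixed unit vector and $v$ is uniform on the sphere, then $\mathbb{E}|u-v|^{-1}=1$. Fix $i$, condition on $R_i$, and take $\epsilon=c_0p$. The variables $\mathbf{1}_{j\nsim i}\,w_{ij}(0)$ are independent, lie in $[0,1]$, and have mean at most $c_0p$. By Chernoff's inequality, (\ref{eq:light}) holds with high probability. The weights increase with $\epsilon$, so it then holds for all $\epsilon\leq c_0p$.

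By Lemma \ref{lem:step}, the LS step is tight and $G^1=G(\omega^1)$, where
\[
\|\omega^1\|_\infty\leq C_1(\sigma/p+\eta)\leq2C_1\epsilon_1/C_0\leq\gamma\epsilon_1.
\]
Since $\epsilon_{k+1}\geq\epsilon_k/2$, Lemma \ref{lem:local} applies inductively to all later steps, and gives (\ref{eq:recursion}) for all $k\geq1$. Using $\epsilon_l\leq2^{k-l}\epsilon_k$ for $l\leq k$ and summing a geometric series, we obtain the bound (\ref{eq:chordal}) for $\|\omega^k\|_\infty$, and hence for $d(G^k)$.

If $\epsilon_k=\epsilon$ for $k\geq k_0$, then the same contraction $\Psi$ is applied in each of these steps. Its fixed point $\omega^\infty$ satisfies $\|\omega^k-\omega^\infty\|_\infty\leq2\gamma\epsilon\cdot9^{k_0-k}$. This gives both estimates for $G^\infty=G(\omega^\infty)$. Finally, $G^\infty$ solves (\ref{eq:sdp}) with its own weights, which is the stationarity condition.
\end{proof}

The procedure of \cite{WSW} is the case $k_0=1$. The theorem also holds with the spectral norm constraint, for any $\alpha\geq\frac23+3\epsilon_1$. Indeed, $U^TU=KI_3-\sum_in_in_i^T$, so with high probability $\|G(z)\|\leq K(\frac23+C\sigma+2\|z\|_\infty)$ for all $z$. All the iterates above therefore satisfy the constraint.

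The limit need not be a global minimizer of the LUD cost. For $\eta=0$, the average residual at $G^*$ is $\frac43(1-p)+o(1)$ with high probability. If all images are given one viewing direction and independent uniform in-plane angles, the expected residual is $4/\pi$ for any data. Thus, for fixed $p<1-3/\pi$, some completely clustered configuration costs less than the truth. IRLS with $\epsilon_k\to0$ as in Theorem \ref{thm:chordal} nevertheless converges to the truth.

\section{Lower Bounds on the Detection Rate}
\label{sec:lower}

In this section we consider the uniform model with $\eta=0$ and $p\leq1/2$. Let $J$ be the planar rotation by $\pi/2$, and let $\tau_{ij}(G)=(Jc_{ij})^TG_{ij}c_{ji}$. For $G\in\mathcal{G}$ we have $|G_{ij}c_{ji}|\leq1$. Hence, for both residuals,
\begin{equation}
|\tau_{ij}(G)|\leq\sqrt{1-t_{ij}(G)^2}\leq\rho_{ij}(G).\label{eq:tau}
\end{equation}
An in-plane rotation of image $i$ preserves $\mathcal{G}$. Differentiating along it, we find that every solution $G'$ of (\ref{eq:sdp}) satisfies
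\begin{equation}
\sum_{j\neq i}w_{ij}\tau_{ij}(G')=0,\qquad i=1,\ldots,K.\label{eq:balance}
\end{equation}
For an inlier, $\tau_{ij}(G^*)=0$. For an outlier, condition on the orientations. Reflecting $c_{ij}$ in the line spanned by $G^*_{ij}c_{ji}$ preserves $t_{ij}(G^*)$ and changes the sign of $\tau_{ij}(G^*)$. Thus $\tau_{ij}(G^*)$ and $\tau_{ij}(G^*)/\rho_{ij}(G^*)$ are symmetric random variables. Moreover, $\mathbb{E}\,\tau_{ij}(G^*)^2=\|G^*_{ij}\|_F^2/4\geq1/4$.

\subsection{The exponent $1/4$ for chordal weights}
The cost of the LS solution is not much larger than that of the truth. By Lemma \ref{lem:decrease}, this leaves the iterates little room to move quickly.

\begin{theorem}\label{thm:slow}
Let $C_0\sigma\leq p\leq1/2$. With probability $1-O(1/K)$, for every constant parameter $\epsilon\in(0,1]$ and every $k\geq1$, the iterates with chordal weights satisfy
\[
d(G^k)\geq\frac{c}{kp^2K}-C\sigma.
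\]
In particular, $d(G^k)\leq\sigma$ requires $k\geq c/(p^2\sqrt{K\log K})$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:step}, we may assume that $G^1$ has rank $3$ and that $d(G^1)\leq C\sigma/p$.

\emph{Step 1: a lower bound on the LS error.} Let $g_i(G)=\sum_{j\neq i}\tau_{ij}(G)$. Given the orientations, $g_i(G^*)$ is a sum of independent centered terms, bounded by $1$ and of variance at least $1/8$. Thus $\mathbb{E}|g(G^*)|^2\geq K(K-1)/8$ and $\operatorname{Var}(g_i(G^*)^2)\leq CK^2$. The sums $g_i$ and $g_j$ share only the pair $\{i,j\}$, and expanding the squares gives $\operatorname{Cov}(g_i^2,g_j^2)=\operatorname{Cov}(\tau_{ij}^2,\tau_{ji}^2)\leq1$ at $G^*$. By Chebyshev's inequality, $|g(G^*)|\geq cK$ with probability $1-O(1/K)$.

Choose a $2K\times3$ factor $X$ of $G^1$ for which $U^TX$ is symmetric positive semidefinite, and let $\Delta=X-U$. Let $S$ have blocks $c_{ij}c_{ji}^T$ for $i\neq j$ and zero diagonal blocks. Then $g_i(XX^T)=\tr(J^TX_i(SX)_i^T)$. The degree bound in Lemma \ref{lem:gap}, and Lemma \ref{lem:cancel} at $x=0$, give $\|S\|+\max_i\|(SU)_i\|\leq CpK$. Since $g(G^1)=0$ by (\ref{eq:balance}),
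\[
cK\leq|g(G^1)-g(G^*)|\leq C\big(\max_i\|(SU)_i\|+\|S\|\big)\|\Delta\|_F\leq CpK\|\Delta\|_F.
\]
We pass to Gram matrices by a standard computation (cf.\ \cite{Tu}). For $A=X+U$, the matrix $A^T\Delta$ is symmetric, and $A^TA\succcurlyeq U^TU\succcurlyeq\frac K2I_3$ by (\ref{eq:kappa}) with $\kappa=1/4$. As $2(G^1-G^*)=A\Delta^T+\Delta A^T$,
\begin{equation}
4\|G^1-G^*\|_F^2=2\tr(A^TA\Delta^T\Delta)+2\|A^T\Delta\|_F^2\geq K\|\Delta\|_F^2\geq cK/p^2.\label{eq:far}
\end{equation}

\emph{Step 2: uniform concentration.} Given the orientations, consider
\[
\sum_{i<j,\ i\nsim j}\big(t_{ij}(YY^T)-t_{ij}(G^*)\big)^2\qquad\text{and}\qquad\sum_{i<j,\ i\nsim j}\sqrt{r_{ij}(YY^T)^2+\epsilon^2},
\]
where $Y\in\mathbb{R}^{2K\times3}$, $Y_iY_i^T=I_2$ and $\epsilon\in[0,1]$. Each is a sum of $\binom K2$ independent bounded terms, which are $C$-Lipschitz in $(Y_i,Y_j,\epsilon)$. The parameters have a $1/K$-net with $e^{CK\log K}$ points. By Hoeffding's inequality, with high probability both sums are within $C\sigma K^2$ of their means, for all $Y$ and $\epsilon$. The mean of the first sum is $\frac{1-p}8\|YY^T-G^*\|_F^2$. With (\ref{eq:far}), this gives
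\begin{equation}
|t^1-t(G^*)|^2\geq cK/p^2-C\sigma K^2.\label{eq:far2}
\end{equation}

\emph{Step 3: an upper bound on the LS cost.} For signed measures on the unit sphere, let
\[
I(\mu,\mu')=\iint\sqrt{2+\epsilon^2-2\langle u,v\rangle}\,d\mu(u)\,d\mu'(v).
\]
Let $\mu_i$ be the uniform probability measure on the unit circle in the row space of $Y_i$, let $\bar\mu=K^{-1}\sum_i\mu_i$, and let $\nu$ be the uniform probability measure on the sphere. The mean of the second sum in Step 2 is
\[
(1-p)\sum_{i<j}I(\mu_i,\mu_j)=\tfrac12(1-p)K^2I(\bar\mu,\bar\mu)+O(K).
\]
By the binomial series, the kernel of $I$ is a constant minus a nonnegative combination of the positive semidefinite kernels $\langle u,v\rangle^l$, $l\geq1$. By rotation invariance, $I(\mu,\nu)=I(\nu,\nu)$ for every probability measure $\mu$. Hence, for every $Y$,
\[
I(\bar\mu,\bar\mu)-I(\nu,\nu)=I(\bar\mu-\nu,\bar\mu-\nu)\leq0.
\]
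For $Y=U$ and given $R_i$, the variables $I(\mu_i,\mu_j)$, $j\neq i$, are independent and bounded, with mean $I(\nu,\nu)$. Hoeffding's inequality and a net for $\epsilon$ show that, with high probability, $I(\bar\mu,\bar\mu)\geq I(\nu,\nu)-C\sigma$ at $Y=U$ for all $\epsilon$.

The outliers therefore cost at most $C\sigma K^2$ more at $G^1$ than at $G^*$. There are at most $pK^2$ inliers, and by (\ref{eq:dist}) each costs at most $C\sigma/p$ more. Altogether,
\begin{equation}
F(G^1,\epsilon)\leq F(G^*,\epsilon)+C\sigma K^2.\label{eq:budget}
\end{equation}

\emph{Step 4: conclusion.} By (\ref{eq:dist}), $F(G^k,\epsilon)\geq F(G^*,\epsilon)-K^2d(G^k)$ and $|t^k-t(G^*)|^2\leq4K^2d(G^k)$. The Cauchy--Schwarz inequality, Lemma \ref{lem:decrease} and (\ref{eq:budget}) give
\[
|t^k-t^1|^2\leq k\sum_{l<k}|t^{l+1}-t^l|^2\leq Ck\big(F(G^1,\epsilon)-F(G^k,\epsilon)\big)\leq CkK^2\big(\sigma+d(G^k)\big).
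\]
Comparing with (\ref{eq:far2}), we obtain $cK/p^2\leq CkK^2(\sigma+d(G^k))$, which is the claim.
\end{proof}

\subsection{The rate $\sqrt{\log K/K}$ for both weights}
The iterates constructed in Theorems \ref{thm:angular} and \ref{thm:chordal} satisfy $d(G^{k+1})\leq\epsilon_k$. Below the rate $\sigma$ this cannot continue as $\epsilon_k\to0$, and fixed points cannot approach the truth either.

\begin{theorem}\label{thm:fail}
There is a constant $c_2$ such that, if $p\leq c_2\sqrt{\log K/K}$, then the following holds for both weights with probability tending to one. There is $\theta>0$, depending on the data, such that no step with parameter $\epsilon\leq\theta$ takes a matrix $G\in\mathcal{G}$ with $d(G)\leq\theta$ to itself, or to a matrix $G'$ with $d(G')\leq\epsilon$.
\end{theorem}

\begin{proof}
Let
\[
h_i=\sum_{j\nsim i}\tau_{ij}(G^*)/\rho_{ij}(G^*).
\]
Given the orientations, and counting inliers as zero terms, this is a sum of $K-1$ independent symmetric variables. They are bounded by $1$ and have variance at least $1/32$. For $i\leq\sqrt K$, drop the terms with $j\leq\sqrt K$. This changes $h_i$ by at most $\sqrt K$ and makes these sums independent. By the Berry--Esseen theorem, each exceeds $c\sigma K$ with probability at least $K^{-1/4}$, if $c$ is small. So, with probability tending to one, some $i$ has $h_i\geq c\sigma K-\sqrt K$. With high probability every image belongs to at most $2c_2\sigma K$ inlier pairs. For small $c_2$ we conclude that
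\begin{equation}
h_i>2\,\#\{j:j\sim i\}\qquad\text{for some }i.\label{eq:unbalanced}
\end{equation}

If no $\theta$ exists, there is a sequence of such steps $G\mapsto G'$ with $\epsilon\to0$ and $G,G'\to G^*$. By (\ref{eq:balance}),
\[
\sum_{j\neq i}\frac{\tau_{ij}(G')}{\sqrt{\rho_{ij}(G)^2+\epsilon^2}}=0.
\]
Almost surely $\rho_{ij}(G^*)>0$ for all outliers, so their part of the sum tends to $h_i$. If $G'=G$, each inlier term is at most $1$ in absolute value, by (\ref{eq:tau}). If $d(G')\leq\epsilon$, it is at most $2$, by (\ref{eq:dist}). Both cases contradict (\ref{eq:unbalanced}).
\end{proof}

For chordal weights, the fixed points are exactly the stationary points in \cite[Theorem 7.2]{WSW}. Thus, for $p\leq c_2\sigma$, the cluster points of the original procedure remain at distance more than $\theta$ from the truth for all $\epsilon\leq\theta$, whatever the initial guess.

\section{Discussion}
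\label{sec:discussion}

We have shown that IRLS, started from the LS solution, recovers the orientations exactly and stably from a vanishing fraction of correct common-lines. The original procedure converges quickly down to $p=K^{-1/4}$, up to logarithmic factors, and no further. Replacing $2-2t_{ij}$ by $1-t_{ij}^2$ in the weights, and halving $\epsilon$ in each iteration, lowers the required detection rate to the order $\sqrt{\log K/K}$. By Theorem \ref{thm:fail}, neither choice of weights can go below this order. The lower bounds concern IRLS and are not information-theoretic.

Several questions remain. The constants have not been optimized. Theorem \ref{thm:chordal} reaches arbitrarily small values of $\epsilon$ by halving, but it does not cover a parameter below $C_0\sigma/p$ that is used from the first reweighting on. Theorem \ref{thm:slow} is proved for a constant $\epsilon$ and without the spectral norm constraint. It shows that convergence is slow, and it does not decide whether the viewing directions eventually cluster, as they do in the experiments of \cite{WSW}. Finally, both models treat different pairs of images as independent. In experimental data, all common-lines of an image are affected by the same noise, and it would be useful to extend Lemma \ref{lem:cancel} to this dependence.

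\Appendix
\section{Spectral bounds from correct common-lines}

Here we prove Lemma \ref{lem:gap}. For uniformly distributed viewing directions, the limiting spectrum of the common-lines matrix was computed in \cite{SS,HS}. We need only a lower bound on the gap, but for finite $K$ and under (\ref{eq:kappa}).

Let $L^0$ and $H^0$ be defined like $L$ and $H$, with the sums taken over all pairs. For $y\in(\mathbb{R}^2)^K$, put $h_i=(U_i^Ty_i)\times n_i$. Then $|h_i|=|y_i|$, $h_i\perp n_i$, and
\[
\langle U_i^Ty_i-U_j^Ty_j,\,n_i\times n_j\rangle=\langle h_i,n_j\rangle+\langle h_j,n_i\rangle.
\]
The vector $n_i\times n_j$ is a multiple of $v_{ij}$ of length at most $1$. With $B=\sum_ih_in_i^T$, it follows that
\[
\langle y,L^0y\rangle\geq\frac12\sum_{i,j}\big(\langle h_i,n_j\rangle+\langle h_j,n_i\rangle\big)^2=\sum_{i,j}\langle h_i,n_j\rangle^2+\tr(B^2).
\]
The symmetry of $B$ imposes three linear conditions on $y$. Under these conditions $\tr(B^2)\geq0$, so the right side is at least $\kappa K|y|^2$. Hence $\lambda_4(L^0)\geq\kappa K$. Next, $n_j\perp v_{ij}$ implies $I-v_{ij}v_{ij}^T\succcurlyeq n_jn_j^T$. For $z\in V$ we therefore have
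\[
\langle z,H^0z\rangle\geq\frac12\sum_{i,j}\langle z_i-z_j,n_j\rangle^2\geq\frac12\sum_{i,j}\langle z_i,n_j\rangle^2\geq\frac{\kappa K}2\|z\|_2^2,
\]
where the cross terms vanish because $\sum_iz_i=0$.

We use the matrix Bernstein inequality \cite{Tropp}: if $Z_l$ are independent centered symmetric $n\times n$ matrices with $\|Z_l\|\leq b$ and $\|\sum_l\mathbb{E}Z_l^2\|\leq v$, then
\[
\mathbb{P}\Big(\Big\|\sum_lZ_l\Big\|\geq s\Big)\leq2n\exp\Big(-\frac{s^2/2}{v+bs/3}\Big).
\]
It applies to $L-pL^0$ and $H-pH^0$ with $b=2$ and $v=4pK$. With high probability, both matrices have norm at most $C\sqrt{pK\log K}\leq\kappa pK/4$. This proves the bound on $\lambda_4(L)$. Since $H$ maps $V$ into $V$, it also proves the bound on $H^{-1}$ for $q=2$.

The same inequality shows that, with high probability, every diagonal block satisfies $H_{ii}\succcurlyeq\sum_{j\sim i}n_jn_j^T\succcurlyeq\frac12\kappa pKI_3$. As $p^2K\geq C_0^2\log K$, Chernoff's inequality shows that, with high probability, every image has at most $2pK$ neighbors in the graph of inliers, and any two images have at most $2p^2K$ common neighbors. Let $Hz=g$ with $z\in V$. The $i$th block of this equation gives
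\[
|z_i|\leq\frac C{pK}\Big(\|g\|_\infty+\sum_{j\sim i}|z_j|\Big).
\]
Substituting the same inequality for each $|z_j|$ and counting paths of length two, we obtain
\[
|z_i|\leq\frac C{pK}\|g\|_\infty+\frac C{pK}|z_i|+\frac CK\sum_l|z_l|.
\]
The middle term can be absorbed on the left, because $pK$ is large. By the case $q=2$, the last term is at most $CK^{-1/2}\|z\|_2\leq C\|g\|_\infty/(pK)$. This proves the bound for $q=\infty$ and completes the proof of Lemma \ref{lem:gap}.

\end{document}
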